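\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sd}{\mathbb S^d}
\newcommand{\Sp}{\mathbb S^d_{\geq 0}}
\newcommand{\cP}{\mathcal P}
\newcommand{\df}{\operatorname{df}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Stability and Sharp Degree Thresholds for Compositional Reproducing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compositional data record only the relative sizes of $d+1$ non-negative parts. Li and Ahn constructed polynomial reproducing kernels for such data and showed that the kernels at distinct observations are linearly independent once the degree $m$ is large enough. We determine how large the degree must be and how stable the independence is. Let the observations be $\delta$-separated, let $N$ be the number of their mirror images on the sphere, and put $K=m\delta$. As soon as $K\geq C\max\{1,\log N/\log(1/\delta)\}$, bounded responses have interpolants of size at most $\exp(CKN^{C/K})$. Here $C$ is an absolute constant, and both the threshold and the form of the bound are optimal. This covers a range of degrees below those reached by Ingham inequalities or diagonal dominance. We also find the exact leading constant for independence: for $n=o(\delta^{-2})$ observations and $d=o(1/\delta)$, the worst-case degree is $(1+o(1))\min\{n-1,\pi/(2\delta)\}$. For all $n$ and $d$ we determine it up to explicit absolute factors. Zeros in the data are allowed throughout.
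\end{abstract}

\section{Introduction}

Microbiome surveys, geochemical assays and household budgets all produce observations in which only the proportions between parts carry information. Such \emph{compositional} data lie on the closed simplex
\[
\Delta^d=\Big\{v\in\mathbb R^{d+1}:\ v_i\geq 0,\ \sum_i v_i=1\Big\}.
\]
The log-ratio methods of \citet{aitchison} require positive parts. \citet{liahn} proposed a kernel framework that accommodates zeros. They rescale each composition to unit Euclidean length and identify the resulting orthant $\Sp$ with $\Sd/\Gamma$, where $\Gamma$ is the group of coordinate sign changes. Averaging zonal harmonics over $\Gamma$ then gives, for each degree $m$, a finite dimensional reproducing kernel Hilbert space (RKHS) $\cP_m$ with kernel $\omega_m$.

Their Theorem 4.1 states that the functions $\omega_m(x,\cdot)$ attached to finitely many distinct points $x$ are linearly independent for all sufficiently large $m$. Both of their representer theorems rest on it. This paper gives sharp quantitative forms of that theorem.

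\subsection{Methodological Background}

To fit $n$ observations one has to choose $m$, and one needs to know how large the fitted function can be. Suppose that the observations are at mutual geodesic distance at least $\delta$. Three kinds of sufficient condition are available.

The first is $m\geq n-1$, which allows Lagrange polynomials to be written as products of linear factors. In that regime \citet{friedland} recently bounded the conditioning of multivariate Vandermonde matrices, with bounds exponential in $n$.

The second goes back to \citet{ingham} and involves the dimension. For fixed $d$, \citet[Theorem 1.5]{marzo} prove stable interpolation on $\Sd$ in degree $L$ when $L\delta$ stays above a constant greater than $2\beta_d$. Here and below, $\beta_k$ is the first positive zero of the Bessel function $J_{k/2-1}$; thus $\beta_1=\pi/2$ and $\beta_k\sim k/2$. The explicit condition $L\delta>2.5\pi(d+1)$ of \citet{kunis} was used by \citet{prony} to recover measures from moments.

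The third is diagonal dominance, the method of \citet{liahn}. With Chebyshev polynomials in place of their powers $(x\cdot y)^{2m}$, this classical argument handles $N$ points on a sphere in degree of order $(\log N)/\delta$.

None of these applies when $m<n-1$ and $m\delta$ is small compared with both $d$ and $\log N$. That range is our subject.

\subsection{Contributions of This Work}

Our first result is a stability law. Let $\Lambda_m(X)$ be the least constant such that responses bounded by $1$ on $X$ always have an interpolant in $\cP_m$ bounded by $\Lambda_m(X)$. Suppose that the orbit of $X$ under $\Gamma$ has at most $N$ points, and put $K=m\delta$. Theorem \ref{thm:stable} shows that
\begin{equation}\label{eq:law}
\Lambda_m(X)\leq\exp\big(CKN^{C/K}\big)\quad\text{whenever}\quad K\geq C\max\Big\{1,\frac{\log N}{\log(1/\delta)}\Big\}.
\end{equation}
Theorem \ref{thm:optimal} gives data sets with $\Lambda_m(X)\geq\exp(3KN^{1/(91K)})$. It also shows that the kernels can be exactly dependent when $K$ is a small multiple of $\log N/\log(1/\delta)$.

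Second, we find the leading constant of the independence threshold. Let $M(n,d,\delta)$ be the least degree at which the kernels are independent for every $\delta$-separated set of at most $n$ points. Theorem \ref{thm:bessel} shows that if $n=o(\delta^{-k-1})$ and $d=o(1/\delta)$, then $M\leq(\beta_k+o(1))/\delta$. The Bessel constant is thus indexed by the growth exponent of the sample size, where the Ingham method gives the ambient dimension. For $k=1$ the bound is exact:
\[
M(n,d,\delta)=(1+o(1))\min\Big\{n-1,\frac{\pi}{2\delta}\Big\}.
\]
The same method gives the order of $M$ for all $n$ and $d$ (Theorem \ref{thm:order}).

\subsection{Why Degrees of Freedom?}

An almost vanishing combination of kernels amounts to two positive measures with separated supports and almost equal moments. A Chebyshev peak function shows that such measures need $e^{cK}$ atoms. To prove \eqref{eq:law} we collect this factor once at each of many scales. This requires a notion of size that tolerates errors in the moments and does not decrease when the observation window is widened. The effective degrees of freedom of ridge regression have both properties. We use their expression through regularized Christoffel functions, for which see \citet{pauwels}.

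\subsection{Why Hilbert Functions?}

For an exact dependence, degrees of freedom can be replaced by the dimensions of polynomial spaces on the data. These form a Hilbert function, whose growth is limited by the theorem of \citet{macaulay}. Separation, on the other hand, forces growth. We show this with the three-term relation for orthogonal polynomials, a familiar source of off-diagonal kernel estimates; compare \citet[Theorem 17]{berman}. Our treatment of the boundary is related in spirit to the Hilbert--Schmidt inequality of \citet{araki}. The passage from a growth bound to a Bessel zero is modelled on the eigenvalue comparison of \citet{cheng}.

\subsection{Structure of the Paper}

\begin{itemize}
\item Section \ref{sec:setup} recalls the compositional RKHS and restates interpolation in terms of signed measures.
\item Section \ref{sec:stable} proves the stability law and its optimality.
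\item Section \ref{sec:exact} treats exact independence. It does not depend on Section \ref{sec:stable}.
\item Section \ref{sec:app} gives consequences for representer theorems, kernel means and directional data. Section \ref{sec:disc} lists what remains open, and the longer proofs are in Appendix \ref{app}.
\end{itemize}

\section{Separated Data on Compositional Domains}\label{sec:setup}

Throughout, $0<\delta\leq1/12$, logarithms are natural, and measures on $\Sd$ are finitely supported unless stated otherwise. The distance between $x,y\in\Sd$ is $\arccos(x\cdot y)$, and $|\cdot|$ is the Euclidean norm. We write $T_\ell$ for the Chebyshev polynomial of degree $\ell$.

\subsection{Recollection of Compositional Kernels}

Let $\Pi_L$ be the space of polynomials of degree at most $L$, restricted to $\Sd$. The degree $m$ compositional RKHS $\cP_m$ consists of the $\Gamma$-invariant elements of $\Pi_{2m}$. These are the polynomials of degree at most $m$ in the variables $u_i=x_i^2$, and since $\sum_iu_i=1$ they may be taken homogeneous of degree $m$ \citep[Section 3]{liahn}. On a $k$-dimensional face of $\Sp$, the space $\cP_m$ has dimension $\binom{m+k}{k}$.

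We give $\cP_m$ the $L^2$ norm of the uniform probability distribution on $\Sd$, so that $\norm f\leq\norm f_\infty$. Its reproducing kernel $\omega_m$ is that of Li and Ahn up to a constant factor.

\begin{definition}
For a finite set $X\subset\Sp$, the \emph{interpolation constant} is
\[
\Lambda_m(X)=\sup_{y\in[-1,1]^X}\ \inf\{\norm f_\infty:\ f\in\cP_m,\ f|_X=y\},
\]
with $\inf\emptyset=\infty$. The \emph{spread-out size} $N(X)$ is the number of distinct points $\gamma x$ with $\gamma\in\Gamma$ and $x\in X$.
\end{definition}

An observation with $s$ non-zero parts contributes $2^s$ to $N(X)$, so $N(X)\leq2^{d+1}|X|$. For a signed measure $\nu$ and a function space $V$, let $\norm\nu_1$ be the total variation and put
\[
\norm\nu_V=\sup\Big\{\Big|\int f\,d\nu\Big|:\ f\in V,\ \norm f_\infty\leq1\Big\}.
\]

\begin{lemma}\label{lem:dual}
We have $\Lambda_m(X)=\sup\norm\nu_1/\norm\nu_{\cP_m}$, over non-zero signed measures $\nu$ on $X$. The functions $\omega_m(x,\cdot)$, $x\in X$, are independent if and only if $\Lambda_m(X)<\infty$.
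\end{lemma}

\begin{proof}
The function $\int\omega_m(x,\cdot)\,d\nu(x)$ vanishes exactly when $\nu$ annihilates $\cP_m$. A non-zero such $\nu$ exists exactly when the restriction map $\cP_m\to\mathbb R^X$ is not onto, and then both sides of the formula are infinite. Otherwise the image of $\{\norm f_\infty\leq1\}$ is a convex body with support function $\norm\nu_{\cP_m}$. The cube $[-1,1]^X$ has support function $\norm\nu_1$, and inclusion of convex bodies is equivalent to the inequality between their support functions.
\end{proof}

Since $\cP_m\subset\cP_{m+1}$, independence in one degree implies independence in all higher degrees.

\subsection{Spread-Out Measures}

The spread-out construction of \citet{liahn} replaces each observation by its mirror images. It destroys separation, because a point near the boundary is close to its own reflection. The following weaker property survives.

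\begin{definition}
A signed measure is \emph{$\delta$-split} if every positive atom is at distance at least $\delta$ from every negative atom.
\end{definition}

\begin{lemma}\label{lem:spread}
Let $\nu$ be a $\delta$-split measure on $X\subset\Sp$, and let $\tilde\nu$ be the average of its images under $\Gamma$. Then $\tilde\nu$ is $\delta$-split, has at most $N(X)$ atoms, and satisfies $\norm{\tilde\nu}_1=\norm\nu_1$ and $\norm{\tilde\nu}_{\Pi_{2m}}=\norm\nu_{\cP_m}$.
\end{lemma}

\begin{proof}
Distinct points of $\Sp$ have disjoint orbits, and $\tilde\nu$ has one sign on each orbit. For $x,y\in\Sp$ and $\gamma,\gamma'\in\Gamma$ we have $\gamma x\cdot\gamma'y\leq x\cdot y$. This gives all claims but the last. The last holds because averaging over $\Gamma$ projects $\Pi_{2m}$ onto $\cP_m$ without increasing the supremum norm.
\end{proof}

\subsection{Illustration: Dense Data near a Vertex}

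The following sets supply most of our lower bounds.

\begin{lemma}\label{lem:pack}
Let $1\leq k\leq d$ and $0<\varrho\leq1$. There is a $\delta$-separated set of at least $(\varrho/(2\delta))^k$ points of the form
\[
\big(z,\sqrt{1-|z|^2},0,\dots,0\big)\in\Sp,\qquad z\in\mathbb R^k_{\geq0},\quad|z|\leq\varrho.
\]
\end{lemma}

\begin{proof}
Take a maximal set of such $z$ at mutual Euclidean distance at least $\delta$. The balls of radius $\delta$ around them cover one orthant of the ball of radius $\varrho$, and comparing volumes gives the count. The geodesic distance between two of the points is at least $|z-z'|$.
\end{proof}

\section{Stability of Compositional Reproducing Kernels}\label{sec:stable}

By Lemmas \ref{lem:dual} and \ref{lem:spread}, it suffices to show that a split measure on the sphere with few atoms cannot have very small moments. We first describe the quantity that counts the atoms.

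\subsection{Degrees of Freedom across Scales}\label{sec:df}

Fix $o\in\Sd$. For $a>0$ and $y\in\Sd$, put $z=a(y-o)$ and define
\[
\Phi_a(y)=\big(1,\sqrt2\,z,|z|^2\big),\qquad R_a(y)=|\Phi_a(y)|=1+a^2|y-o|^2.
\]
On the sphere $|y-o|^2=2-2y\cdot o$, so the components of $\Phi_a$ span exactly $\Pi_1$. Hence
\[
\norm p_{a,\ell}=\min\big\{|\mathbf t|:\ p=\langle\mathbf t,\Phi_a^{\otimes\ell}\rangle\text{ on }\Sd\big\}
\]
is a Hilbert norm on $\Pi_\ell$. Here $\mathbf t$ ranges over tensors of order $\ell$, with the Euclidean norm. We have $\norm1_{a,\ell}\leq1$, and for $\lambda\geq1$,
\begin{equation}\label{eq:norms}
\begin{gathered}
|p|\leq\norm p_{a,\ell}R_a^\ell,\qquad
\norm{pq}_{a,\ell+\ell'}\leq\norm p_{a,\ell}\norm q_{a,\ell'},\\
\norm p_{a/\lambda,\ell}\leq\lambda^{2\ell}\norm p_{a,\ell}.
\end{gathered}
\end{equation}
These follow respectively from Cauchy--Schwarz, from taking tensor products, and from $\Phi_a=\operatorname{diag}(1,\lambda I,\lambda^2)\Phi_{a/\lambda}$. In particular $\norm p_{a,\ell}$ does not increase with $\ell$.

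For a positive measure $\alpha$ and $\tau>0$, the \emph{degrees of freedom} are
\begin{equation}\label{eq:df}
\df_{a,\ell}(\alpha,\tau)=\int\sup_{0\neq p\in\Pi_\ell}\frac{p(x)^2}{\int p^2d\alpha+\tau\norm p_{a,\ell}^2}\,d\alpha(x).
\end{equation}
Diagonalize the form $\int p^2d\alpha$ in a $\norm\cdot_{a,\ell}$-orthonormal basis $(p_i)$, with eigenvalues $s_i$. The supremum equals $\sum_ip_i(x)^2/(s_i+\tau)$, so
\[
\df_{a,\ell}(\alpha,\tau)=\sum_i\frac{s_i}{s_i+\tau}.
\]
Thus $\df$ is at most the number of atoms of $\alpha$, and it is non-decreasing in $\alpha$ by the min--max principle. It is unchanged when $\alpha$ and $\tau$ are multiplied by the same constant.

Now let $\nu=\mu-\mu'$ be a $\delta$-split measure on $\Sd$, with positive part $\mu$, negative part $\mu'$ and $\norm\nu_1=1$. Put
\[
B_a=\{y\in\Sd:\ |y-o|\leq1/a\},\qquad F(a,\ell)=\df_{a,\ell}\big(\mu|_{B_a},e^{-\ell}\big).
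\]
The next lemma widens the window and raises the degree by the same factor. The product $a\ell$, which measures the number of moments used, stays fixed. This is what allows the step to be repeated.

\begin{lemma}\label{lem:step}
Let $\lambda=10^4$. Let $a,\ell,L$ be positive integers such that
\[
a\delta\leq1,\qquad5a\ell\leq L,\qquad\norm\nu_{\Pi_L}\leq\lambda^{-2\ell},\qquad\eta:=2e^{-a\ell\delta/(4\lambda)}\leq1.
\]
Then $F(a/\lambda,\lambda\ell)\geq\eta^{-2}F(a,\ell)$.
\end{lemma}

The idea is to multiply a competitor $p$ in \eqref{eq:df} by a polynomial that equals $1$ at $x$ and is small on the nearby negative atoms. Because the moments almost agree, the product is also small in mean square on the positive atoms. The proof is in Section \ref{app:step}.

\subsection{The Stability Law}

We fix $C=10^7$ and make no attempt to optimize it.

\begin{proposition}\label{prop:sphere}
Let $\nu$ be a $\delta$-split measure on $\Sd$ with at most $N$ atoms, where $N\geq2$. If $K=L\delta$ satisfies $K\geq C\max\{1,\log N/\log(1/\delta)\}$, then
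\[
\norm\nu_{\Pi_L}\geq\exp\big(-CKN^{C/K}\big)\norm\nu_1.
\]
\end{proposition}

\begin{proof}
Assume $\norm\nu_1=1$. After changing the sign of $\nu$ if necessary, choose a positive atom $o$ of mass at least $1/N$. Then $F(a,\ell)\leq N$ always. Testing with the constant function shows that the largest eigenvalue is at least $1/N$, so $F(a,\ell)\geq1/2$ when $\ell\geq\log N$.

Put
\[
s=\Big\lfloor\frac{80\lambda\log N}{K}\Big\rfloor,\qquad\theta=\min\Big\{\frac1\delta,\frac{L}{10\log N}\Big\}.
\]
Since $80\lambda\log\lambda\leq C-10$ and $\min\{1,1/t\}\geq e^{-t}$ for $t>0$,
\begin{equation}\label{eq:scales}
\lambda^s\leq N^{(C-10)/K},\qquad\theta\geq\delta^{-1}N^{-10/K}.
\end{equation}
The hypothesis gives $N^{C/K}\leq1/\delta$, and therefore $\theta\geq\lambda^s$.

Let $a_0$ be the largest power of $\lambda$ not exceeding $\theta$, and let $\ell_0=\lfloor L/(5a_0)\rfloor$. As $L/(5a_0)\geq2\log N>1$, we have $\ell_0\geq L/(10a_0)\geq\log N$. Set $a_i=a_0\lambda^{-i}$ and $\ell_i=\ell_0\lambda^i$. For $0\leq i\leq s$ these are positive integers with $a_i\delta\leq1$ and $L/10\leq a_i\ell_i\leq L/5$. The corresponding $\eta$ satisfies
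\[
\eta\leq2e^{-K/(40\lambda)}\leq e^{-K/(80\lambda)}.
\]

If $\norm\nu_{\Pi_L}\leq\lambda^{-2\ell_s}$, then Lemma \ref{lem:step} applies for $i=0,\dots,s$ and gives
\[
F(a_{s+1},\ell_{s+1})\geq\tfrac12e^{(s+1)K/(40\lambda)}>\tfrac12N^2\geq N,
\]
which is impossible. So $\norm\nu_{\Pi_L}>\lambda^{-2\ell_s}$. Finally, \eqref{eq:scales} gives
\[
\ell_s\leq\frac{\lambda^{s+1}L}{5\theta}\leq\frac\lambda5KN^{C/K},
\]
and $\frac25\lambda\log\lambda\leq C$.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $X\subset\Sp$ be a non-empty $\delta$-separated set with $N(X)\leq N$. If $K=m\delta$ satisfies $K\geq C\max\{1,\log N/\log(1/\delta)\}$, then the functions $\omega_m(x,\cdot)$, $x\in X$, are linearly independent, and
\[
\Lambda_m(X)\leq\exp\big(CKN^{C/K}\big).
\]
\end{theorem}

\begin{proof}
Every signed measure $\nu$ on $X$ is $\delta$-split. Apply Proposition \ref{prop:sphere} to $\tilde\nu$ with $L=m$. By Lemma \ref{lem:spread}, $\norm\nu_{\cP_m}\geq\norm{\tilde\nu}_{\Pi_m}$ and $\norm\nu_1=\norm{\tilde\nu}_1$. Lemma \ref{lem:dual} finishes the proof.
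\end{proof}

\subsection{Optimality of the Stability Law}

The bound in Theorem \ref{thm:stable} is doubly exponential in $(\log N)/K$. This growth does occur.

\begin{theorem}\label{thm:optimal}
Let $K=m\delta\geq1$ and $k=\lceil90K\rceil$. If $d\geq k$ and $N\geq24^k$, there is a $\delta$-separated set $X\subset\Sp$ with $N(X)\leq N$ and
\[
\Lambda_m(X)\geq\exp\big(3KN^{1/(91K)}\big).
\]
If $N\geq(2/\delta)^k$, the set can be chosen so that the kernels are linearly dependent.
\end{theorem}

\begin{proof}
Put $b_0=\lceil1/(90\delta)\rceil$, and note that $b_0\leq1/(12\delta)$. Let
\[
b=\min\{\lfloor N^{1/k}/24\rfloor,b_0\},\qquad\ell=bk,\qquad\varrho=12b\delta\leq1.
\]
Choose $X$ with exactly $(6b)^k$ points from Lemma \ref{lem:pack}. Then $N(X)\leq2^{k+1}(6b)^k\leq N$. Since $\binom{\ell+k}k\leq(2eb)^k<|X|$, some $\nu$ on $X$ with $\norm\nu_1=1$ annihilates $\cP_\ell$.

If $b=b_0$, then $\ell\geq m$, so the kernels are dependent and $\Lambda_m(X)=\infty$. This is the case whenever $N\geq(2/\delta)^k$.

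Otherwise $b\geq N^{1/k}/48$. Let $f\in\cP_m$ with $\norm f_\infty\leq1$. In the coordinates $z$ of Lemma \ref{lem:pack}, $f$ is a polynomial of degree at most $2m$, even in each variable and bounded by $1$ on the unit ball. Bernstein's classical growth bound states that a polynomial of degree $L$ bounded by $1$ on $[-1,1]$ has modulus at most $(|t|+\sqrt{1+|t|^2})^L\leq e^{L|t|}$ at $t\in\mathbb C$. Apply it on each line through the origin, together with Cauchy's estimate on the circle $|t|=j/(2m)$. For $j>2\ell$ and $|z|\leq\varrho$, the homogeneous part $f_j$ of degree $j$ then satisfies
\[
|f_j(z)|\leq\Big(\frac{2em\varrho}{j}\Big)^j\leq\Big(\frac{12eK}{k}\Big)^j\leq e^{-j}.
\]
The sum of the parts with $j\leq2\ell$ belongs to $\cP_\ell$. Hence $|\int f\,d\nu|\leq e^{-2\ell}$. By Lemma \ref{lem:dual},
\[
\log\Lambda_m(X)\geq2bk\geq\frac{kN^{1/k}}{24}\geq3KN^{1/(91K)}.\qedhere
\]
\end{proof}

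\begin{remark}
Where both theorems apply, the worst interpolation constant $\Lambda$ satisfies
\[
\log\Big(\frac{\log\Lambda}{m\delta}\Big)\asymp\frac{\log N}{m\delta},
\]
with absolute implied constants. The requirement that $d$ be at least a multiple of $K$ reflects the fact that smaller dimensions belong to the Ingham regime. If each of $n\geq2$ observations has $O(\log n)$ non-zero parts, then $\log N(X)\asymp\log n$, and Theorem \ref{thm:stable} holds with $n$ in place of $N$ and a larger constant.
\end{remark}

\section{Degree Thresholds for Linear Independence}\label{sec:exact}

We now study $M(n,d,\delta)$ for $n\geq2$. Products of $n-1$ affine functions of $u$ give Lagrange polynomials for any $n$ points. In the other direction, an edge of $\Sp$ has length $\pi/2$, and $\cP_m$ has dimension $m+1$ on it. Hence
\begin{equation}\label{eq:edge}
\min\{n-1,\lfloor\pi/(2\delta)\rfloor\}\leq M(n,d,\delta)\leq n-1.
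\end{equation}

\subsection{Recollection of Facts on Hilbert Functions}

For a non-empty finite set $Y$, let $h(j)$ be the dimension of $\cP_j|_Y$ (the \emph{compositional case}, $Y\subset\Sp$) or of $\Pi_j|_Y$ (the \emph{spherical case}, $Y\subset\Sd$). Put $h(j)=0$ for $j<0$. Then $h$ is the Hilbert function of the homogeneous coordinate ring of the projective points $(y_1^2:\dots:y_{d+1}^2)$ or $(1:y)$, respectively.

For integers $A,j\geq1$, write $A=\binom{j+b}j+A'$ with $A'\geq0$ and $b\geq0$ as large as possible. Define recursively
\[
A^{\langle j\rangle}=\binom{j+b+1}{j+1}+(A')^{\langle j-1\rangle},
\]
where the last term is omitted if $A'=0$, as it always is for $j=1$. Macaulay's theorem states that the Hilbert function of a graded quotient of a polynomial ring satisfies $h(j+1)\leq h(j)^{\langle j\rangle}$ for $j\geq1$ \citep[Theorem 4.2.10]{bruns}. We need two numerical consequences, derived in Section \ref{app:mac}.

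\begin{lemma}\label{lem:mac}
Let $k\geq1$ be an integer.
\begin{itemize}
\item[(a)] If $j\geq1$ and $h(j)\leq\binom{j+k}k$, then $h(j+1)\leq\big(1+\frac k{j+1}\big)h(j)$.
\item[(b)] For a sequence of sets with $|Y|=o(r^{k+1})$ as $r\to\infty$,
\begin{equation}\label{eq:growth}
\limsup\frac{h(\lfloor tr\rfloor)}{h(\lfloor sr\rfloor)}\leq\Big(\frac ts\Big)^k\qquad\text{for all }0<s<t\leq1.
\end{equation}
\end{itemize}
\end{lemma}

\subsection{An Energy Inequality for Split Measures}

Let $g_j=h(j)-h(j-1)$. For a real sequence $(\phi_j)_{j\geq0}$, put $\phi_{-1}=\phi_0$ and
\[
D_j=\max\{|\phi_{j+1}-\phi_j|,\,|\phi_j-\phi_{j-1}|\}.
\]
For $r\geq1$ define
\[
\mathcal E_r(h)=\inf\frac{\sum_jg_jD_j^2}{\sum_jg_j\phi_j^2},
\]
over sequences that vanish for $j\geq r$ and have non-zero denominator.

\begin{proposition}\label{prop:energy}
Let $\nu\neq0$ be $\delta$-split, and let $h$ be the Hilbert function of the support of its positive part.
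\begin{itemize}
\item[(a)] In the spherical case, if $\nu$ annihilates $\Pi_{2r}$, then $\mathcal E_r(h)\geq4\sin^2(\delta/2)$.
\item[(b)] In the compositional case, if $\nu$ annihilates $\cP_{2r}$, then $\mathcal E_r(h)\geq8\sin^2(\delta/2)$.
\end{itemize}
\end{proposition}

The proof is in Section \ref{app:energy}. Part (b) is proved directly on the orthant, which avoids the factor $2^{d+1}$ of the spread-out construction. Slow growth of $h$ gives a bound in the opposite direction, proved in Section \ref{app:bessel}.

\begin{lemma}\label{lem:bessel}
If a sequence of Hilbert functions satisfies \eqref{eq:growth} as $r\to\infty$, then $\limsup r^2\mathcal E_r(h)\leq\beta_k^2$.
\end{lemma}

\subsection{The Leading Constant}

\begin{theorem}\label{thm:bessel}
Fix an integer $k\geq1$, and let $\delta\to0$ with $n$ and $d$ allowed to vary.
\begin{itemize}
\item[(a)] If $n=o(\delta^{-k-1})$ and $d=o(1/\delta)$, then $\limsup\delta M(n,d,\delta)\leq\beta_k$. Without the condition on $d$, the bound $\sqrt2\,\beta_k$ holds.
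\item[(b)] If $n=o(\delta^{-2})$ and $d=o(1/\delta)$, then
\[
M(n,d,\delta)=(1+o(1))\min\{n-1,\pi/(2\delta)\}.
\]
\item[(c)] The exponent $2$ in (b) cannot be increased: if $d\geq2$ and $n\geq2\delta^{-2}$, then $\liminf\delta M(n,d,\delta)\geq\sqrt\pi>\pi/2$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that $M>b/\delta$ along a subsequence, for some fixed $b>0$. Put $r=\lfloor b/\delta\rfloor$. There is a non-zero $\delta$-split measure $\nu$ with at most $n$ atoms that annihilates $\cP_r$.

Move its atoms by the map $u_i\mapsto(1-\epsilon)u_i+\epsilon/(d+1)$. This map is affine in $u$, so the new measure still annihilates $\cP_r$. For small enough $\epsilon>0$ it is $\delta(1-\delta)$-split, and its atoms have no zero coordinates. By Lemma \ref{lem:spread}, its spread-out measure annihilates $\Pi_{2r}$.

Let $h$ be the compositional Hilbert function of the positive atoms, and $\tilde h$ the spherical Hilbert function of their orbit. The space $\Pi_j$ is the sum, over $S\subset\{1,\dots,d+1\}$, of the spaces $(\prod_{i\in S}x_i)\cP_{\lfloor(j-|S|)/2\rfloor}$. These transform under distinct characters of $\Gamma$, and the prefactors do not vanish on the orbit. Therefore $\tilde h(j)=\sum_Sh(\lfloor(j-|S|)/2\rfloor)$, which gives
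\[
2^{d+1}h(\lfloor(j-d-1)/2\rfloor)\leq\tilde h(j)\leq2^{d+1}h(\lfloor j/2\rfloor).
\]
By Lemma \ref{lem:mac}(b), $h$ satisfies \eqref{eq:growth}. Since $d=o(r)$, for $0<s'<s<t\leq1$ we eventually have
\[
\frac{\tilde h(\lfloor tr\rfloor)}{\tilde h(\lfloor sr\rfloor)}\leq\frac{h(\lfloor tr/2\rfloor)}{h(\lfloor s'r/2\rfloor)}.
\]
Letting $s'\uparrow s$ shows that $\tilde h$ satisfies \eqref{eq:growth} too. Proposition \ref{prop:energy}(a) and Lemma \ref{lem:bessel} now give $b^2\leq\beta_k^2$.

For arbitrary $d$, take $r=\lfloor b/(2\delta)\rfloor$ and apply Proposition \ref{prop:energy}(b) and Lemma \ref{lem:bessel} directly to $h$. This gives $b^2/2\leq\beta_k^2$.

(b) Combine (a) for $k=1$ with \eqref{eq:edge}.

(c) On a two-dimensional face, take the parallels at latitudes $0,\delta,2\delta,\dots$, and place points on each at consecutive distance $\delta$. The parallel at latitude $\vartheta$ carries $(1+o(1))\pi\cos\vartheta/(2\delta)$ points, uniformly for $\vartheta$ away from $\pi/2$. Summing gives a $\delta$-separated set of $(1-o(1))\pi/(2\delta^2)\leq n$ points. This number is at most $\binom{M+2}2$.
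\end{proof}

\subsection{The Threshold in Every Dimension}

A piecewise linear test sequence gives a non-asymptotic statement with small constants.

\begin{theorem}\label{thm:order}
For $n\geq2$ and $d\geq1$, let $\kappa=\min\{d,\lceil\log n/\log(1/\delta)\rceil\}$. Then
\[
\frac1{11}\min\Big\{n-1,\frac\kappa\delta\Big\}\leq M(n,d,\delta)\leq\min\Big\{n-1,\frac{2\kappa+4}\delta\Big\}.
\]
\end{theorem}

\begin{proof}
Let $s=\lceil\kappa/\delta\rceil$, $t=\lceil3/(2\delta)\rceil$ and $r=s+t+1$, so that $2r\leq(2\kappa+4)/\delta$. Suppose that a non-zero $\delta$-split measure with at most $n$ atoms annihilates $\cP_{2r}$.

Take $\phi_j=\min\{1,(r-j)_+/t\}$. Then $D_j\leq1/t$, and $D_j=0$ unless $s<j\leq r$. Proposition \ref{prop:energy}(b) gives
\[
h(r)\geq\big(1+8t^2\sin^2(\delta/2)\big)h(s)\geq5.49\,h(s).
\]
On the other hand, $h(j)\leq\binom{j+\kappa}\kappa$ for $j\geq s$. This is clear if $\kappa=d$, and otherwise $h(j)\leq n\leq\delta^{-\kappa}\leq(j/\kappa)^\kappa$. Lemma \ref{lem:mac}(a) gives
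\[
h(r)/h(s)\leq e^{\kappa(t+1)/s}\leq e^{3/2+2\delta}\leq e^{5/3}<5.3.
\]
This contradiction, together with \eqref{eq:edge}, proves the upper bound.

If $\kappa\leq11$, the lower bound follows from \eqref{eq:edge}. Otherwise put $k=\kappa-1$, so that $k\leq d$ and $n>\delta^{-k}$. Lemma \ref{lem:pack} with $\varrho=1$ yields
\[
(2\delta)^{-k}\leq\binom{M+k}k\leq\Big(\frac{e(M+k)}k\Big)^k.
\]
Hence $M\geq k\big(\frac1{2e\delta}-1\big)\geq\frac k{10\delta}\geq\frac\kappa{11\delta}$.
\end{proof}

\section{Applications of the Degree Bounds}\label{sec:app}

\subsection{Representer Theorems and Kernel Means}

The representer theorems of \citet[Theorems 4.2 and 4.3]{liahn} assume that the kernels at the observations are independent. By Theorem \ref{thm:order}, this holds for $m\geq(2\kappa+4)/\delta$. The stability law also controls the size of the solution.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:stable}, put $\Lambda=\exp(CKN^{C/K})$.
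\begin{itemize}
\item[(a)] The minimal norm interpolant $f_0\in\cP_m$ of responses $(y_x)_{x\in X}$ satisfies $\norm{f_0}\leq\Lambda\max_x|y_x|$.
\item[(b)] Every eigenvalue of the Gram matrix $(\omega_m(x,x'))_{x,x'\in X}$ is at least $\Lambda^{-2}$.
\item[(c)] For probability distributions $P,Q$ on $X$, the RKHS distance between their kernel means is at least $\norm{P-Q}_1/\Lambda$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from $\norm f\leq\norm f_\infty$. The same inequality gives
\[
\Big\lVert\int\omega_m(x,\cdot)\,d\nu(x)\Big\rVert\geq\norm\nu_{\cP_m}\geq\norm\nu_1/\Lambda
\]
for every $\nu$ on $X$. This implies (c), and also (b), because the $\ell^1$ norm dominates the $\ell^2$ norm.
\end{proof}

\subsection{Directional Data}

On the full sphere no reflections are needed, and the dimension disappears from both the stability law and the Bessel bound.

\begin{corollary}
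Consider $n\geq2$ points on $\Sd$ that are $\delta$-separated, with $d$ arbitrary.
\begin{itemize}
\item[(a)] If $K=L\delta\geq C\max\{1,\log n/\log(1/\delta)\}$, then responses bounded by $1$ have an interpolant in $\Pi_L$ bounded by $\exp(CKn^{C/K})$.
\item[(b)] Fix an integer $k\geq1$ and $b>2\beta_k$. If $\delta\to0$ and $n=o(\delta^{-k-1})$, then eventually all responses have an interpolant in $\Pi_L$ for every $L\geq b/\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Proposition \ref{prop:sphere} by the duality argument of Lemma \ref{lem:dual}. If (b) fails along a subsequence, there are non-zero measures on the data that annihilate $\Pi_{2r}$, where $r=\lfloor b/(2\delta)\rfloor$. Proposition \ref{prop:energy}(a) and Lemmas \ref{lem:mac}(b) and \ref{lem:bessel} then give $b/2\leq\beta_k$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

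In high dimension the worst-case behavior of compositional kernels has three regimes. When $m\delta$ exceeds a multiple of $\log N$, diagonal dominance applies. Between $\log N/\log(1/\delta)$ and $\log N$, provided $m\delta$ exceeds an absolute constant, the kernels remain independent, but the interpolation constant grows doubly exponentially in $(\log N)/(m\delta)$. Below that range exact dependence appears.

Some questions remain open. The constants $1/91$ and $10^7$ in the exponent of the stability law are far apart. The independence threshold involves only $n$, while our stability bound involves $N(X)$. We do not know whether $N(X)$ can be replaced by $n$ when observations have many more than $\log n$ non-zero parts. Finally, the constant $\beta_k$ is shown to be exact only for $k=1$, and for unrestricted $d$ our compositional bound loses a factor $\sqrt2$.

\appendix

\section{Supplementary Proofs}\label{app}

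\subsection{Proof of Lemma \ref{lem:step} on Degrees of Freedom}\label{app:step}

Write $R=R_a$, $B=B_a$ and $B'=B_{a/\lambda}$. Then $R\leq2$ on $B$, and $R>\lambda^2$ outside $B'$.

\emph{A polynomial window.} Put $s_0=1+1/(2a^2)$, so that $R(y)=2a^2(s_0-y\cdot o)$. The function
\[
w(y)=\frac{6}{R(y)}\Big(1-\frac{T_a(y\cdot o)}{T_a(s_0)}\Big)
\]
is a polynomial of degree $a-1$ in $y\cdot o$. Since $T_a$ is convex on $[1,\infty)$ and $T_a'(1)=a^2$, we have $T_a(s_0)\geq3/2$. Hence $2/R\leq w\leq10/R$ on $\Sd$. Let $W=w^{5\ell}$ and $\alpha=W\mu|_{B'}$. Then
\begin{equation}\label{eq:sandwich}
\mu|_B\leq\alpha\leq10^{5\ell}\mu|_{B'}.
\end{equation}

\emph{A peak polynomial.} Fix $x\in B'\cap\supp\mu$, put $v=a\delta/(4\lambda)\leq1/4$, and define
\[
\zeta(y)=1+2v^2-\frac{a^2}{2\lambda^2}|y-x|^2,\qquad Q=\frac{T_\ell(\zeta)}{T_\ell(1+2v^2)}\in\Pi_\ell.
\]
Then $Q(x)=1$. For $y\in B'\cap\supp\mu'$ we have $\delta/2\leq|y-x|\leq2\lambda/a$, so $|\zeta(y)|\leq1$. Also $T_\ell(1+2v^2)=\cosh(2\ell\operatorname{arsinh}v)\geq\frac12e^{\ell v}$. Therefore
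\begin{equation}\label{eq:peak}
|Q|\leq\eta\quad\text{on }B'\cap\supp\mu'.
\end{equation}

Let $\xi=(a/\lambda)(x-o)$, so that $|\xi|\leq1$. The function $\zeta$ is the inner product of $\Phi_{a/\lambda}$ with
\[
\big(1+2v^2-|\xi|^2/2,\ \xi/\sqrt2,\ -1/2\big),
\]
which gives $\norm\zeta_{a/\lambda,1}\leq2$. The recurrence $T_{j+1}(\zeta)=2\zeta T_j(\zeta)-T_{j-1}(\zeta)$ and \eqref{eq:norms} give $\norm{T_j(\zeta)}_{a/\lambda,j}\leq5^j$ by induction. Thus $\norm Q_{a/\lambda,\ell}\leq5^\ell$, and $|Q|\leq(5R)^\ell$ because $R_{a/\lambda}\leq R$.

\emph{Transfer between the two measures.} Let $p\in\Pi_\ell$ with $\norm p_{a,\ell}=1$, and put $f=pQ$. Both $p^2W$ and $f^2W$ are non-negative, have degree at most $4\ell+5\ell(a-1)\leq L$, and are bounded by $(25\cdot10^5/R)^\ell$. Put
\[
E=(25\cdot10^5/\lambda^2)^\ell=40^{-\ell}.
\]
Each of the two functions is at most $E$ outside $B'$. By the hypothesis on $\norm\nu_{\Pi_L}$, its integrals against $\mu$ and $\mu'$ differ by at most $E$. Both measures have mass at most $1$, so \eqref{eq:peak} and $\eta\leq1$ give
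\[
\int f^2d\alpha\leq\int f^2W\,d\mu'+E\leq\eta^2\int p^2W\,d\mu'+2E\leq\eta^2\int p^2d\alpha+4E.
\]

Put $\tau'=10^{5\ell}e^{-\lambda\ell}$. By \eqref{eq:norms}, $\norm f_{a/\lambda,\lambda\ell}\leq(5\lambda^2)^\ell$, and so
\[
\tau'\norm f_{a/\lambda,\lambda\ell}^2\leq(25\cdot10^5\lambda^4e^{-\lambda})^\ell\leq E.
\]
Moreover $5E\leq4e^{-2\ell}\leq\eta^2e^{-\ell}$. Altogether,
\[
\int f^2d\alpha+\tau'\norm f_{a/\lambda,\lambda\ell}^2\leq\eta^2\Big(\int p^2d\alpha+e^{-\ell}\norm p_{a,\ell}^2\Big),\qquad f(x)=p(x).
\]

\emph{Conclusion.} The last display holds for every normalized $p$ and every atom $x$ of $\alpha$. By \eqref{eq:df}, it gives the middle inequality in
\[
F(a/\lambda,\lambda\ell)\geq\df_{a/\lambda,\lambda\ell}(\alpha,\tau')\geq\eta^{-2}\df_{a,\ell}(\alpha,e^{-\ell})\geq\eta^{-2}F(a,\ell).
\]
The outer inequalities follow from \eqref{eq:sandwich} and the monotonicity and scale invariance of $\df$. \qed

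\subsection{Proof of Lemma \ref{lem:mac} on the Growth of Hilbert Functions}\label{app:mac}

We claim that for integers $1\leq i\leq j$ and $k\geq1$,
\begin{equation}\label{eq:num}
1\leq A\leq\sum_{l=i}^j\binom{l+k}k\quad\Longrightarrow\quad A^{\langle j\rangle}-A\leq\frac{kA}{i+1}.
\end{equation}
We use induction on $j$, for all $i$ and $k$ at once. Write $A=T+A'$ with $T=\binom{j+b}j$, as in the definition. Then
\[
A'<\binom{j+b}{j-1}=\frac{jT}{b+1},\qquad\binom{j+b+1}{j+1}-T=\frac{bT}{j+1}.
\]
Also $b\leq k$, because $A<\sum_{l=0}^j\binom{l+k}k=\binom{j+k+1}j$. If $A'=0$ the claim follows, and this covers $j=1$. So let $A'>0$.

If $b=k$, then $i<j$ and $A'\leq\sum_{l=i}^{j-1}\binom{l+k}k$. The induction hypothesis gives
\[
A^{\langle j\rangle}-A\leq\frac{kT}{j+1}+\frac{kA'}{i+1}\leq\frac{kA}{i+1}.
\]
If $b<k$, apply the induction hypothesis to $A'$ with $(i,j,k)$ replaced by $(j-1,j-1,b+1)$. Using $(b+1)A'\leq jT$, we get
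\[
A^{\langle j\rangle}-A\leq\frac{bT}{j+1}+\frac{(b+1)A'}j\leq\frac{(b+1)(T+A')}{j+1}\leq\frac{kA}{i+1}.
\]
This proves \eqref{eq:num}. With Macaulay's theorem, the case $i=j$ is part (a).

For (b), fix $0<\epsilon<1$. For $j\geq\lfloor sr\rfloor$ take $i=\lceil(1-\epsilon)j\rceil$. The sum in \eqref{eq:num} is at least $\epsilon(1-\epsilon)^kj^{k+1}/k!$, which exceeds $|Y|$ for large $r$. Hence
\[
\frac{h(j+1)}{h(j)}\leq1+\frac k{(1-\epsilon)j}.
\]
Multiplying over $\lfloor sr\rfloor\leq j<\lfloor tr\rfloor$ bounds the upper limit in \eqref{eq:growth} by $(t/s)^{k/(1-\epsilon)}$. Now let $\epsilon\to0$. \qed

\subsection{Proof of the Energy Inequality in Proposition \ref{prop:energy}}\label{app:energy}

Write $\nu=\mu-\mu'$. Both parts are non-zero, since $\nu$ annihilates constants. Let $V_j\subset L^2(\mu)$ be the restriction of $\Pi_j$ in case (a) and of $\cP_j$ in case (b), with $V_j=0$ for $j<0$. Let $E_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$. It has rank $g_j$, and $\sum_jE_j=I$. Let $X_i$ be multiplication by $x_i$. Since $\sum_iX_i^2=I$, the Hilbert--Schmidt norms satisfy
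\begin{equation}\label{eq:hs}
\sum_i\norm{X_iE_j}_{HS}^2=g_j.
\end{equation}

Given $\phi$ vanishing for $j\geq r$, put $A=\sum_j\phi_jE_j$. Choose an orthonormal basis of the range of each $E_j$, and represent its elements by members of $\Pi_j$ or $\cP_j$. This defines a symmetric kernel $A(x,y)$ for $A$, which lies in $\Pi_{r-1}$ or $\cP_{r-1}$ in each variable. Its square has the same integral against $\mu\otimes\mu'$ as against $\mu\otimes\mu$, namely $\sum_jg_j\phi_j^2$. As $\nu$ is $\delta$-split,
\begin{equation}\label{eq:lower}
4\sin^2(\delta/2)\sum_jg_j\phi_j^2\leq\mathcal I:=\iint A(x,y)^2|x-y|^2\,d\mu(x)\,d\mu'(y).
\end{equation}
It remains to bound $\mathcal I$ from above.

\emph{The spherical case.} The integrand lies in $\Pi_{2r}$ as a function of $y$, so we may replace $\mu'$ by $\mu$. This gives $\mathcal I=\sum_i\norm{X_iA-AX_i}_{HS}^2$. The operator $X_i$ is self-adjoint and maps $V_j$ into $V_{j+1}$, so $E_lX_iE_j=0$ when $|l-j|>1$. Hence
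\[
(X_iA-AX_i)E_j=\sum_{l=j\pm1}(\phi_j-\phi_l)E_lX_iE_j.
\]
By orthogonality and \eqref{eq:hs}, $\mathcal I\leq\sum_jg_jD_j^2$. With \eqref{eq:lower}, this proves (a).

\emph{The compositional case.} Now $X_i$ need not map $V_j$ into $V_{j+1}$, but $X_i^2$ does. Let $F^i_j$ be the orthogonal projection onto $X_iV_j\ominus X_iV_{j-1}$. If $f$ is in the range of $E_j$ and $p\in V_{j-2}$, then $\langle X_if,X_ip\rangle=\langle f,X_i^2p\rangle=0$. Therefore
\[
X_iE_j=(F^i_j+F^i_{j-1})X_iE_j.
\]
Put $\psi_j=(\phi_j+\phi_{j+1})/2$ and $S_i=\sum_j\psi_jF^i_j$. Then
\[
(X_iA-S_iX_i)E_j=(\phi_j-\psi_j)F^i_jX_iE_j+(\phi_j-\psi_{j-1})F^i_{j-1}X_iE_j.
\]
Both coefficients are at most $D_j/2$ in absolute value, so \eqref{eq:hs} gives
\begin{equation}\label{eq:inter}
\sum_i\norm{X_iA-S_iX_i}_{HS}^2\leq\frac14\sum_jg_jD_j^2.
\end{equation}

Since $\psi_j=0$ for $j\geq r$, the operator $S_i$ has a kernel $S_i(x,y)=x_iy_ib_i(x,y)$, where $b_i$ is symmetric and lies in $\cP_{r-1}$ in each variable. Writing $A$ and $S_i$ for the values of the kernels at $(x,y)$, define
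\begin{align*}
\Psi(x,y)&=\sum_i\big[(x_iA-y_iS_i)^2+(y_iA-x_iS_i)^2\big]\\
&=\sum_i\big[x_i^2(A-y_i^2b_i)^2+y_i^2(A-x_i^2b_i)^2\big].
\end{align*}
The second line shows that $\Psi$ lies in $\cP_{2r}$ as a function of $y$. The $i$th summand in the first line equals
\[
(x_i-y_i)^2(A^2+S_i^2)+2x_iy_i(A-S_i)^2.
\]
On the orthant $x_iy_i\geq0$, so $\Psi\geq A^2|x-y|^2$. By the symmetry of the kernels and \eqref{eq:inter},
\[
\mathcal I\leq\iint\Psi\,d\mu\,d\mu'=\iint\Psi\,d\mu\,d\mu=2\sum_i\norm{X_iA-S_iX_i}_{HS}^2\leq\frac12\sum_jg_jD_j^2.
\]
With \eqref{eq:lower}, this proves (b). \qed

\subsection{Proof of the Bessel Bound in Lemma \ref{lem:bessel}}\label{app:bessel}

Write $\beta=\beta_k$, and let $f(t)$ be the multiple of $t^{1-k/2}J_{k/2-1}(\beta t)$ with $f(0)=1$. It is smooth, is positive on $[0,1)$, vanishes at $1$, and satisfies $(t^{k-1}f')'=-\beta^2t^{k-1}f$. In particular $f$ is decreasing on $[0,1]$, and
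\begin{equation}\label{eq:ode}
-t^{k-1}f'(t)=\beta^2\int_0^ts^{k-1}f(s)\,ds\geq\frac{\beta^2t^kf(t)}k.
\end{equation}
Take $\phi_j=f(j/r)$ for $j\leq r$ and $\phi_j=0$ afterwards. Then $rD_j=|f'(j/r)|+O(1/r)$ uniformly for $j\leq r$, and $D_j=0$ for $j>r$.

Pass to a subsequence realizing the upper limit of $r^2\mathcal E_r(h)$. Consider the probability measures on $[0,1]$ with mass $g_j/h(r)$ at $j/r$. Along a further subsequence they converge weakly to a Borel probability measure $\sigma$. Let $H(t)=\sigma([0,t])$. By \eqref{eq:growth}, $H(s)\geq(s/t)^kH(t)$ whenever $s<t$ are continuity points, and also when $s$ is a continuity point and $t=1$. Right-continuity extends this to all $0<s<t\leq1$. So $q(t)=H(t)/t^k$ is non-increasing and $q\geq1$. In particular $\int f^2d\sigma>0$, and
\[
\lim r^2\mathcal E_r(h)\leq\frac{\int f'^2\,d\sigma}{\int f^2\,d\sigma}.
\]

It remains to prove $\int G\,d\sigma\geq0$, where $G=\beta^2f^2-f'^2$. The differential equation gives $t^{k-1}G=-(t^{k-1}ff')'$. Integration by parts and \eqref{eq:ode} then give
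\[
Z(t):=-\int_0^ts^kG'(s)\,ds=t^kf'(t)^2+t^{k-1}f(t)\big(-kf'(t)-\beta^2tf(t)\big)\geq0.
\]
Also $Z(0)=0$ and $Z(1)=-G(1)$. By Fubini's theorem,
\[
\int G\,d\sigma=G(1)-\int_0^1G'H\,dt=\int_0^1Z'(q-1)\,dt=\int_1^\infty\int_{\{q>v\}}Z'(t)\,dt\,dv.
\]
The interchange is valid because $|Z'|q=|G'|H$ is bounded. Each set $\{q>v\}$ is empty or an interval with left endpoint $0$. So each inner integral is a value of $Z$, and is non-negative. \qed

\end{document}
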